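# COTYPE AND THE WEAK CONVERGENCE OF PARTIAL SUM PROCESSES IN WEIGHTED SUP-NORM METRICS

Claude

*Autonomous unpublished manuscript*

In a separable Banach space, the central limit theorem and O'Reilly's integral test together imply the weighted invariance principle if and only if the space has cotype 2. In any other space, no test $\int_0^1 t^{-1}\psi(q^2(t)/t)\,dt<\infty$ with $\psi(u)=o(1/u)$ is sufficient. For weights $q$ that pass O'Reilly's test and for which $q^2(t)/t$ grows monotonically and very slowly as $t\downarrow0$, the exact requirement on the space is cotype with respect to the inverse function of $q$.

*Key words and phrases.* Weak convergence, partial sum process, weighted sup-norm, cotype.

**1. Introduction.** Let $X,X_1,X_2,\dots$ be independent, identically distributed random vectors in a real separable Banach space $B\ne\{0\}$. Put $Z_k=X_1+\dots+X_k$ and

$$S_n(t)=n^{-1/2}Z_{[nt]},\qquad 0\le t\le1.\tag{1.1}$$

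We write $X\in\mathrm{CLT}$ if $S_n(1)$ converges in law. In that case $W$ denotes the $B$-valued Wiener process for which $W(1)$ has the limit law.

A *weight* is a continuous non-decreasing function $q$ on $[0,1]$ which vanishes at $0$ and nowhere else. Set $h(t)=t^{-1/2}q(t)$ and

$$\rho_q(x,y)=\sup_{0<t\le1}\|x(t)-y(t)\|/q(t).\tag{1.2}$$

We say that $S_n$ *converges weakly in* $\rho_q$ if, for each $n$, the processes $S_n$ and $W$ can be realized together so that $\rho_q(S_n,W)\to0$ in probability. A weight is *admissible for* $B$ if this holds for every $B$-valued $X\in\mathrm{CLT}$.

On the line, the admissible weights are those satisfying O'Reilly's test

$$\int_0^1t^{-1}\exp(-\varepsilon h^2(t))\,dt<\infty\qquad\text{for all }\varepsilon>0.\tag{1.3}$$

This is Theorem 3 of [12]. It is proved there with a third moment; see [4] for a proof without one. The test improves on the condition

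$$\int_0^1q^{-2}(t)\,dt<\infty\tag{1.4}$$

used by Pyke and Shorack [15] for empirical processes. Both are built from conditions of the form

$$\int_0^1t^{-1}\psi(h^2(t))\,dt<\infty,\tag{1.5}$$

with $\psi(u)=e^{-\varepsilon u}$ and $\psi(u)=1/u$ respectively.

Without a weight, the central limit theorem implies the invariance principle in every $B$ (Philipp [13], Dudley and Philipp [5]). Csörgő and Norvaiša [3] showed that the weighted principle in Banach spaces cannot be characterized by the central limit theorem. The related Hölder-type metrics have been studied by Račkauskas and Suquet [16] and by Mies [11], under tail conditions stronger than a second moment. Aldous [1] and Jain [8] proved that the central limit theorem forces $E\|X\|^2<\infty$ exactly in the spaces of cotype 2. To our knowledge it has not been determined in which spaces O'Reilly's theorem holds, or how much of it survives in the others.

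To describe the answer, let $g_i$ be independent standard normal variables. Say that $B$ has *cotype* $\varphi$ if, for some constant $K$ and all finite families in $B$,

$$E\Big\|\sum g_ix_i\Big\|\le1\quad\text{implies}\quad\sum\varphi(\|x_i\|)\le K.\tag{1.6}$$

Conditions of this kind go back to Figiel and Pisier [7]. For $\varphi(u)=u^p$, (1.6) is equivalent to the usual cotype $p$ [10]. Given a weight, let $\varphi_q(u)$ be the Lebesgue measure of $\{t\in(0,1]:q(t)<u\}$, so that $\varphi_q$ is the inverse of $q$.

Section 2 contains a convergence criterion and the construction behind our examples. In Section 3 we prove a dichotomy. Either $B$ has cotype 2 and (1.3) is exact, or no test (1.5) with $\psi(u)=o(1/u)$ implies admissibility. Since (1.4) suffices in every space, the second alternative is sharp.

In Section 4 we show that a weight satisfying (1.3), with $h$ monotone and of very slow growth, is admissible if and only if $B$ has cotype $\varphi_q$. This identifies, for every $B$, the critical exponent of the weights $t^{1/2}(\log\log 1/t)^\alpha$. Section 5 briefly treats spaces that fail to have cotype $p$ for some $p>2$.

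**2. Preliminary results.** For a random vector $Y$ with independent copies $Y_i$, put

$$N_n(Y)=n^{-1/2}E\|Y_1+\dots+Y_n\|,\qquad N(Y)=\sup_nN_n(Y).$$

Both satisfy the triangle inequality. A random vector is *simple* if it takes finitely many values. We use the following known facts.

(A) ([9], Section 10.1.) If $X\in\mathrm{CLT}$, then $EX=0$, $N(X)<\infty$, $y^2P(\|X\|>y)\to0$ as $y\to\infty$, and $\sup_{\|x^*\|\le1}Ex^*(X)^2<\infty$. Moreover, $X\in\mathrm{CLT}$ if and only if $N(X-Y)$ can be made arbitrarily small with $Y$ simple and centered.

(B) ([13], [5].) If $X\in\mathrm{CLT}$, then $S_n$ and $W$ can be realized together so that $\sup_t\|S_n(t)-W(t)\|\to0$ in probability.

(C) (Einmahl and Li [6], Theorem 4 of the arXiv version.) Let $Y_1,\dots,Y_k$ be independent and centered, and let $\Lambda=\sup_{\|x^*\|\le1}\sum Ex^*(Y_i)^2$. For an absolute constant $C$ and all $y>0$,

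$$P\Big\{\max_{j\le k}\Big\|\sum_{i\le j}Y_i\Big\|\ge2E\Big\|\sum_{i\le k}Y_i\Big\|+y\Big\}\le e^{-y^2/(3\Lambda)}+Cy^{-3}\sum_{i\le k}E\|Y_i\|^3.$$

(D) ([9], Chapters 2 and 4.) If $Y,Y'$ are independent and symmetric, then $P(\|Y+Y'\|>y)\ge\frac12P(\|Y\|>y)$. For independent random signs $\epsilon_i$ and real numbers $\theta_i$,

$$E\Big\|\sum\epsilon_ix_i\Big\|\le(\pi/2)^{1/2}E\Big\|\sum g_ix_i\Big\|,\qquad E\Big\|\sum\theta_ig_ix_i\Big\|\le\max|\theta_i|\,E\Big\|\sum g_ix_i\Big\|.$$

Since $h^2(s)\le2h^2(t)$ for $t/2\le s\le t$, condition (1.3) implies that $h(t)\to\infty$ as $t\to0$ and that $\sum_j\exp(-\varepsilon h^2(2^{-j}))<\infty$ for all $\varepsilon>0$. In particular, $\varphi_q(u)/u^2$ is then bounded and tends to zero with $u$.

Write $\tau_X(y)=y^2P(\|X\|>y)$ and, for a given weight,

$$T_X(x)=x^2\int_0^1P\{\|X\|>xq(t)\}\,dt=x^2E\varphi_q(\|X\|/x)=\int_0^1\frac{\tau_X(xq(t))}{q^2(t)}\,dt.\tag{2.1}$$

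The next criterion is of a familiar kind (compare [3], [14], [16]). We claim no novelty for it or for Remark 1.

PROPOSITION 2.2. *Let $X\in\mathrm{CLT}$ be not almost surely zero. Then $S_n$ converges weakly in $\rho_q$ if and only if (1.3) holds and $T_X(x)\to0$ as $x\to\infty$. If $\limsup_{x\to\infty}T_X(x)=\infty$, then $\rho_q(S_n,0)$ is not bounded in probability.*

PROOF. We first show that, for some $C$ depending on the law of $X$ and all $y\ge Ck^{1/2}$,

$$P\{\max_{i\le k}\|Z_i\|>y\}\le e^{-y^2/(Ck)}+CkE\min(1,\|X\|^3/y^3).\tag{2.3}$$

Let $A=\sup\tau_X$ and $X'=X1\{\|X\|\le y\}$. Then $E\|X-X'\|\le2A/y$. For $y\ge k^{1/2}$ it follows that

$$k\|EX'\|\le2Ak^{1/2},\qquad E\Big\|\sum_{i\le k}(X_i'-EX')\Big\|\le(N(X)+4A)k^{1/2}.$$

Applying (C) to $X_i'-EX'$ at level $y/2$ and adding $kP(\|X\|>y)$ gives (2.3).

Assume (1.3) and $T_X\to0$. Let $R=\|X\|/q(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$. On $[2^{-j},2^{1-j}]$ use (2.3) with $k=[n2^{1-j}]$ and $y=\varepsilon n^{1/2}q(2^{-j})$, ignoring those $j$ for which $k=0$. For large $J$ and all $n$,

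$$P\Big\{\sup_{0<t\le2^{-J}}\frac{\|S_n(t)\|}{q(t)}>\varepsilon\Big\}\le\sum_{j>J}e^{-\varepsilon^2h^2(2^{-j})/(2C)}+4CnE\min\Big(1,\frac{R^3}{\varepsilon^3n^{3/2}}\Big).\tag{2.4}$$

The last term tends to zero as $n\to\infty$, because

$$E\min(1,R^3/x^3)=3x^{-3}\int_0^xT_X(r)\,dr=o(x^{-2}).$$

The series in (2.4) tends to zero as $J\to\infty$. By (B), it also bounds the corresponding probability for $W$: take the supremum over $[\delta,2^{-J}]$ and then let $\delta\to0$. Using (B) on $[2^{-J},1]$ completes the proof of sufficiency.

Conversely, assume weak convergence in $\rho_q$. As $S_n=0$ on $(0,1/n)$, we have $W(t)/q(t)\to0$ almost surely as $t\to0$. Apply a functional that is nondegenerate for $W(1)$. We obtain (1.3) from Proposition 2.1 of [12], which says that this property of a real Wiener process is equivalent to (1.3).

Next put $D_n=\max_{k\le n}\|X_k\|/(n^{1/2}q(k/n))$. Since $W$ and $q$ are continuous, $D_n$ is at most $2\rho_q(S_n,W)$ and at most $2\rho_q(S_n,0)$. For $a>0$,

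$$\frac{T_X(an^{1/2})}{a^2}\le\sum_{k=1}^nP\{\|X\|>an^{1/2}q(k/n)\}+\int_0^1P\{\|X\|>as^{1/2}h(s/n)\}\,ds.\tag{2.5}$$

Also $T_X(x)\le2T_X(an^{1/2})$ when $n\le x^2/a^2\le n+1$. Under weak convergence $D_n\to0$ in probability, so by independence the sum in (2.5) tends to zero. The integral does too, since $h\to\infty$. Hence $T_X\to0$.

If instead $\limsup T_X=\infty$, the sum in (2.5) is unbounded in $n$. Then $\limsup_nP(D_n>a)=1$ for every $a$. ∎

REMARK 1. Dominated convergence in (2.1) shows that (1.3) suffices whenever $X\in\mathrm{CLT}$ and $E\|X\|^2<\infty$. It also shows that (1.4), which implies (1.3), makes $q$ admissible for every $B$. Taking $X$ Gaussian, we see that (1.3) always gives $W(t)/q(t)\to0$ almost surely. The failures found below are therefore not caused by the limit process.

LEMMA 2.6. *If $q$ satisfies (1.3) and $B$ has cotype $\varphi_q$, then $q$ is admissible for $B$.*

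PROOF. Let $X$ be centered with $0<N(X)<\infty$. Write $g_i=\epsilon_i\int_0^\infty1\{|g_i|>s\}\,ds$ and condition on the indicators. Symmetrization gives the standard multiplier bound

$$E\Big\|\sum_{i\le n}g_iX_i\Big\|\le2N(X)\int_0^\infty(nP(|g_1|>s))^{1/2}ds=C_0N(X)n^{1/2}.$$

Put $a=2C_0N(X)$. By Markov's inequality and (1.6), the sum $\sum_{i\le n}\varphi_q(\|X_i\|/(an^{1/2}))$ is at most $K$ with probability at least $\frac12$. Its terms are independent and lie in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality the mean, which equals $T_X(an^{1/2})/a^2$, is at most $\max(2K,8)$. Since $T_X(x)\le a^2$ for $x\le a$, we obtain

$$\sup_xT_X(x)\le CN(X)^2,\tag{2.7}$$

where $C$ depends only on $K$.

Now let $X\in\mathrm{CLT}$, and choose a simple centered $Y$ with $N(X-Y)<\eta$. Then

$$T_X(x)\le4T_Y(x/2)+4T_{X-Y}(x/2).$$

The first term tends to zero because $\varphi_q(u)=o(u^2)$. The second is at most $4C\eta^2$ by (2.7). Thus $T_X\to0$, and Proposition 2.2 applies. ∎

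Our examples are superpositions of rare large vectors, as in the classical work [1], [8], [14]. For $\lambda\ge1$ put $Y^{(\lambda)}=\lambda\zeta Y$, where $\zeta$ is an indicator of mean $\lambda^{-2}$, independent of $Y$. Then

$$N(Y^{(\lambda)})\le N(Y),\qquad N_n(Y^{(\lambda)})\le n^{1/2}\lambda^{-1}E\|Y\|,\qquad T_{Y^{(\lambda)}}(\lambda x)=T_Y(x).\tag{2.8}$$

The first relation follows by conditioning on the number of nonzero indicators. The others are immediate.

LEMMA 2.9. *Let $q$ be a weight. Suppose that $T_Y(x)$ is unbounded as $x$ ranges over $(0,\infty)$ and $Y$ ranges over a set of simple symmetric vectors on which $N$ is bounded. Let $f\ge0$ be continuous on $[0,\infty)$, with $f(y)=o(y^2)$ as $y\to\infty$. Then there is a symmetric $X\in\mathrm{CLT}$ with $Ef(\|X\|)<\infty$ and $\limsup_{x\to\infty}T_X(x)=\infty$.*

PROOF. Choose $Y_r$ in the set and $x_r>0$ with $T_{Y_r}(x_r)\ge8^r$. Put

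$$X=\sum_{r\ge1}2^{-r}Y_r^{(\lambda_r)},$$

with independent terms, where $\lambda_r\ge2^r$ and $2^{-r}\lambda_rx_r\to\infty$. Almost surely only finitely many terms are nonzero. By (2.8) the series converges in the norm $N$, so $X\in\mathrm{CLT}$ by (A). By (D) and (2.8),

$$T_X(2^{-r}\lambda_rx_r)\ge\tfrac12\,4^{-r}T_{Y_r}(x_r)\to\infty.$$

Adding the $r$th term to the partial sum increases the expectation of $f(\|\cdot\|)$ by at most $\lambda_r^{-2}\max\{f(y):y\le b_r\lambda_r\}$, where $b_r$ does not depend on $\lambda_r$. Choose the $\lambda_r$ successively so large that this is at most $2^{-r}$. Fatou's lemma then gives $Ef(\|X\|)<\infty$. ∎

The next lemma is the main step. It turns a small Gaussian average into a vector $Y$ for which $\tau_Y$ is bounded below at many prescribed levels, while $N(Y)$ stays bounded. Nothing is assumed about $B$, so normalized sums of the given vectors may become very large before they approach their Gaussian limit. We deal with this by using as building block the normalized sum at essentially its worst sample size.

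LEMMA 2.10. *Let $e_{li}$, for $1\le l\le M$ and $1\le i\le d_l$, be unit vectors with*

$$E\Big\|\sum_l d_l^{-1/2}\sum_ig_{li}e_{li}\Big\|\le1.\tag{2.11}$$

*Let $q$ be a weight, and let $t_l\in(0,1]$ and $u_l\ge q(t_l)$ satisfy*

$$t_{l-1}\ge2t_l,\qquad u_{l-1}\ge2d_lu_l,\qquad 2\le l\le M.\tag{2.12}$$

*Then there is a simple symmetric $Y$ with*

$$N(Y)\le6,\qquad\sup_xT_Y(x)\ge\frac1{192}\sum_l\frac{t_l}{u_l^2}.$$

PROOF. Let $V_l$ be a uniformly chosen $e_{li}$ multiplied by an independent random sign. Let $\kappa_l=\max_{k\le d_l^2}N_k(V_l)$, attained at $k=k_l$. Note that $\kappa_l\ge1$. Let $A_l$ be the sum of $k_l$ independent copies of $V_l$, divided by $\kappa_lk_l^{1/2}$.

Then $E\|A_l\|=1$. Changing one summand changes $\|A_l\|$ by at most $2k_l^{-1/2}$, so the Efron–Stein inequality gives $E\|A_l\|^2\le3$. By the Paley–Zygmund inequality,

$$P\{\|A_l\|>\tfrac12\}\ge\tfrac1{12}.\tag{2.13}$$

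Put $\lambda_l=u_l/u_M$, $Y_l=A_l^{(\lambda_l)}$ and $Y=\sum Y_l$, with independent terms.

By (D) and (2.13), $P\{\|Y\|>\lambda_l/2\}\ge1/(24\lambda_l^2)$. Take $x=1/(2u_M)$. The intervals $(t_l/2,t_l]$ are disjoint, and $xq(t)\le\lambda_l/2$ on the $l$th of them. Hence

$$T_Y(x)\ge x^2\sum_l\frac{t_l}{48\lambda_l^2}=\frac1{192}\sum_l\frac{t_l}{u_l^2}.$$

It remains to bound $N_n(Y)$. Fix $n$, and let $K_{li}$ count the occurrences of the index $(l,i)$ in those of the $n$ copies of $Y_l$ whose indicator equals one. Each copy contributes a count of mean $k_l/(d_l\lambda_l^2)$, and this count never exceeds $k_l$. Therefore

$$EK_{li}=\frac{nk_l}{d_l\lambda_l^2},\qquad\frac{\operatorname{Var}K_{li}}{(EK_{li})^2}\le\frac{d_l\lambda_l^2}{n}.$$

Condition on the counts and replace the signs by normal variables, at the cost of the factor $(\pi/2)^{1/2}$ in (D). In the sum normalized by $n^{-1/2}$, the coefficient of $e_{li}$ becomes normal with variance $K_{li}/(\kappa_l^2d_lEK_{li})$. For any nonempty set $L$ of indices, (D) and (2.11) now give

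$$\begin{aligned}N_n\Big(\sum_{l\in L}Y_l\Big)&\le(\pi/2)^{1/2}E\max_{l\in L,\,i}(K_{li}/EK_{li})^{1/2}\\&\le(\pi/2)^{1/2}\Big[1+\Big(\sum_{l\in L}d_l^2\lambda_l^2/n\Big)^{1/2}\Big]^{1/2}.\end{aligned}\tag{2.14}$$

The same computation with $k_l,\kappa_l,\lambda_l$ replaced by $1$ shows that $N_k(V_l)\le\pi^{1/2}$ for $k\ge d_l^2$. Hence $N(V_l)\le2\kappa_l$, and by (2.8)

$$N(Y_l)\le N(A_l)\le N(V_l)/\kappa_l\le2.\tag{2.15}$$

Since $\lambda_{l-1}\ge2d_l\lambda_l$, both $\lambda_l$ and $d_l\lambda_l$ decrease by a factor of at least two at each step. Divide the indices into three groups.

* For $L=\{l:d_l\lambda_l\le n^{1/2}\}$, the last sum in (2.14) is at most $4/3$. These indices together contribute at most $2$ to $N_n(Y)$.
* The indices with $\lambda_l>n^{1/2}$ contribute at most $\sum n^{1/2}/\lambda_l\le2$, by (2.8).
* At most one index satisfies $\lambda_l\le n^{1/2}<d_l\lambda_l$. It contributes at most $2$, by (2.15).

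Thus $N_n(Y)\le6$ for every $n$. ∎

Families satisfying (2.11) are obtained by a standard device. To *split* $x\ne0$ *at level* $d$ is to replace it by $[d\|x\|^2]$ copies of $d^{-1/2}x/\|x\|$. In a Gaussian sum, this has the same effect in law as multiplying $x$ by a number in $[0,1]$. By (D), neither splitting nor deleting vectors increases $E\|\sum g_ix_i\|$.

**3. Integral tests.** We now determine the spaces in which Theorem 3 of [12] holds.

THEOREM 1. (i) *If $B$ has cotype 2, a weight is admissible for $B$ if and only if it satisfies (1.3).*

(ii) *Suppose that $B$ does not have cotype 2. Let $\psi\ge0$ be a Borel function on $(0,\infty)$ with $u\psi(u)\to0$ as $u\to\infty$. Let $f\ge0$ be continuous on $[0,\infty)$ with $f(y)=o(y^2)$ as $y\to\infty$. Then there exist*

* *a weight $q$, regularly varying of order $\frac12$ at zero, which satisfies (1.3) and (1.5), and*
* *a symmetric $B$-valued $X\in\mathrm{CLT}$ with $Ef(\|X\|)<\infty$,*

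*such that $\rho_q(S_n,0)$ is not bounded in probability. In particular, $q$ is not admissible for $B$.*

PROOF. (i) Necessity is part of Proposition 2.2. Under (1.3) we have $\varphi_q(u)\le Cu^2$, so cotype 2 implies cotype $\varphi_q$. Lemma 2.6 gives sufficiency.

(ii) Adding $u^{-2}$ to $\psi$, we may assume that (1.5) implies (1.3). Put $\Psi(v)=\int_v^\infty u^{-1}\psi(u)\,du$, so that $v\Psi(v)\to0$. Choose integers $H_r\uparrow\infty$ with

$$r^2H_r\Psi(H_r)\le2^{-r},\qquad r\ge1,\tag{3.1}$$

and put $M_r=rH_r$.

As cotype 2 fails, for each $r$ there is a finite family with $E\|\sum g_ix_i\|\le1$ and $\sum\|x_i\|^2\ge2M_r$. Splitting all its members at a large enough level $d_r$ yields at least $M_rd_r$ vectors. After deleting the surplus, we have (2.11) with $M_r$ blocks of common size $d_r$.

Choose points $t_{r1}>\dots>t_{rM_r}$ in $(0,2^{-r})$ with $t_{r,l-1}/t_{rl}=4d_r^2$. Define $q(t)=t^{1/2}h(t)$ by

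$$h^2(t)=\min_{r,l}\;H_r\,\big[\max(t/t_{rl},\,t_{rl}/t)\big]^{1/r}.\tag{3.2}$$

Since $H_r\to\infty$, only finitely many terms matter on each compact subset of $(0,1]$. Each term, multiplied by $t$, is continuous, positive and non-decreasing, and for $r\ge2$ it tends to zero with $t$. So $q$ is a weight.

Given $R$, the terms with $r<R$ exceed the term $(R,1)$ near zero. There $\log h^2$ is a Lipschitz function of $\log t$ with constant $1/R$. Hence $h$ is slowly varying.

Bounding $\psi(h^2)$ by the sum of the values of $\psi$ at all the terms of (3.2), we get from (3.1)

$$\int_0^1t^{-1}\psi(h^2(t))\,dt\le\sum_r2rM_r\Psi(H_r)<\infty.\tag{3.3}$$

Finally, fix $r$ and take $t_l=t_{rl}$ and $u_l=(H_rt_{rl})^{1/2}$. Then $u_l\ge q(t_l)$, (2.12) holds, and

$$\sum_lt_l/u_l^2=M_r/H_r=r.$$

Lemma 2.10 gives a simple symmetric $Y$ with $N(Y)\le6$ and $\sup T_Y\ge r/192$. As $r$ is arbitrary, Lemma 2.9 and Proposition 2.2 finish the proof. ∎

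REMARK 2. Part (ii) shows that the regular variation assumed by Chibisov [2] does not restore the theorem. Nor does the law of the iterated logarithm. Indeed, take $f(y)=y^2/\log\log y$ for large $y$. For $X\in\mathrm{CLT}$, that law is equivalent to $Ef(\|X\|)<\infty$ ([9], Section 10.3).

REMARK 3. By Remark 1, the vector in (ii) has $E\|X\|^2=\infty$, as in the examples of Aldous and Jain. An infinite second moment alone, however, does not produce a bad weight. Let $X\in\mathrm{CLT}$, and put $\delta_m=\tau_X(2^m)$ and $L_m=\log(e+1/\delta_m)$. If $\sum_{m\in\mathbb Z}\delta_m/L_m<\infty$, then $S_n$ converges weakly in $\rho_q$ for *every* weight satisfying (1.3).

To see this, fix $\varepsilon>0$. In (2.1), attach to each $t$ the integer $m$ with $2^m\le xq(t)<2^{m+1}$. Where $\varepsilon h^2(t)>L_m$, we have $t<\varepsilon4^{m+1}x^{-2}/L_m$, and the integrand is at most $x^24^{-m}\delta_m$. These $t$ contribute at most $4\varepsilon\sum\delta_m/L_m$ in all. Elsewhere $\delta_m\le Ce^{-\varepsilon h^2(t)}$, so the integrand is at most $C't^{-1}e^{-\varepsilon h^2(t)}$, and dominated convergence applies. Thus $T_X\to0$.

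The condition holds, for instance, when $\tau_X(y)\asymp1/(\log y\,\log\log y)$, although $E\|X\|^2$ is then infinite.

**4. Weights of slow growth.** The function $h$ in (3.2) oscillates. For monotone $h$ there are intermediate possibilities, and near the boundary of (1.3) they can be described exactly.

THEOREM 2. *Let $q$ be a weight satisfying (1.3). Suppose that $H(s)=h^2(e^{-s})$ is non-decreasing for large $s$ and that*

$$H(sH(s))=O(H(s)),\qquad s\to\infty.\tag{4.1}$$

*Then $q$ is admissible for $B$ if and only if $B$ has cotype $\varphi_q$.*

PROOF. Sufficiency is Lemma 2.6. Suppose that $B$ does not have cotype $\varphi_q$.

Choose $s_*\ge1$ such that on $[s_*,\infty)$ the function $H$ is non-decreasing and $H(sH(s))\le C_1H(s)$. As $H$ is continuous and tends to infinity, there is $r_0\ge4$ such that for each $r\ge r_0$ we can choose $s_r\ge s_*$ with $H(s_r)=2^r$. Put $v_r=q(e^{-s_r})$, so that $v_r^2=2^re^{-s_r}$ and $v_r\downarrow0$.

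Let $r>r_0$. If $0<u\le v_{r-1}$, then $t=\varphi_q(u)$ satisfies $q(t)=u$ and $t\le e^{-s_{r-1}}$. Therefore

$$\varphi_q(u)=u^2/h^2(t)\le2^{1-r}u^2.\tag{4.2}$$

Consider the finite families with $E\|\sum g_ix_i\|\le1$. If $m$ members of such a family have norm above $v$, then $vE\max_{i\le m}|g_i|\le1$. So $m\le m(v)$ for a finite number $m(v)$ that does not depend on the family. For $r>r_0$ put

$$\mu_r=\sum\{\|x_i\|^2:v_r<\|x_i\|\le v_{r-1}\},\qquad M_r=\min([\mu_r/2],4^r).$$

By (4.2), $\sum\varphi_q(\|x_i\|)\le m(v_{r_0})+2\sum2^{-r}\mu_r$. Hence $\sum2^{-r}\mu_r$ is unbounded over these families. We claim that also

$$\sup\sum_r2^{-r}M_r=\infty.\tag{4.3}$$

Suppose that the supremum were $A<\infty$. Then $M_r<4^r$, and so $\mu_r\le2M_r+2$, whenever $2^r>A$. For the finitely many other $r$ we have $\mu_r\le m(v_r)v_{r-1}^2$. This would bound $\sum2^{-r}\mu_r$, which proves (4.3).

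Fix a family. Split the vectors counted in $\mu_r$ at level $d_r=\lceil v_r^{-2}\rceil\le e^{s_r}$. Each of them has $d_r\|x_i\|^2\ge1$, so we obtain at least $d_r\mu_r/2$ vectors. Form $M_r$ blocks of size $d_r$ from these, and delete all unused vectors. List the blocks in order of increasing $r$, and let $r(l)$ be the value of $r$ for the $l$th block. Then (2.11) holds.

Put $t_0=1$ and $t_l=t_{l-1}/(2^{r+2}d_r^2)$, where $r=r(l)$. For this $r$,

$$\log(1/t_l)\le\tfrac43\,4^r(r+2+2s_r)\le8^rs_r.\tag{4.4}$$

For $s\ge s_r$ we have $H(2^rs)\le H(sH(s))\le C_1H(s)$. Using this three times gives $H(8^rs_r)\le C_1^32^r$. By (4.4),

$$h^2(t_l)\le C_22^{r(l)},\qquad C_2=C_1^3+\max_{[0,s_*]}H.$$

Take $u_l^2=C_22^{r(l)}t_l$. Then $u_l\ge q(t_l)$, and for $l\ge2$

$$u_{l-1}^2/u_l^2\ge2^{-r(l)}t_{l-1}/t_l=4d_{r(l)}^2.$$

So (2.12) holds. Moreover $\sum t_l/u_l^2=C_2^{-1}\sum2^{-r}M_r$, which is unbounded by (4.3). Lemmas 2.10 and 2.9 and Proposition 2.2 show that $q$ is not admissible. ∎

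Condition (4.1) holds for all positive powers of $\log s$, and also for $H(s)=\exp((\log s)^{1/2})$. Some growth restriction is needed: $q(t)=t^{1/4}$ is admissible for $c_0$ by Remark 1, while $c_0$ does not have cotype 4.

Let $\gamma_n(B)$ be the least constant such that

$$\Big(\sum_{i\le n}\|x_i\|^2\Big)^{1/2}\le\gamma_n(B)\,E\Big\|\sum_{i\le n}g_ix_i\Big\|$$

for all $x_1,\dots,x_n\in B$, and put

$$\beta(B)=\limsup_{n\to\infty}\frac{\log\gamma_n(B)}{\log\log\log n}\in[0,\infty].$$

COROLLARY 4.5. *Let $q$ be a weight equal to $t^{1/2}(\log\log1/t)^\alpha$ near zero. Then $q$ is admissible for $B$ if $\alpha>\max(\frac12,\beta(B))$, and is not admissible if $\alpha<\max(\frac12,\beta(B))$. Every number in $[\frac12,\infty)$ is this critical exponent for some $B$.*

PROOF. Condition (1.3) holds exactly when $\alpha>\frac12$, which we now assume. Theorem 2 applies, and $\varphi_q(u)\sim u^2(\log\log1/u)^{-2\alpha}$ as $u\to0$. Consider families with $E\|\sum g_ix_i\|\le1$. Their members have norm at most $(\pi/2)^{1/2}$.

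Suppose that $B$ has cotype $\varphi_q$. In a family of $n$ vectors, those of norm below $1/n$ contribute at most $1$ to $\sum\|x_i\|^2$. The others satisfy $\|x_i\|^2\le C(\log\log n)^{2\alpha}\varphi_q(\|x_i\|)$. Hence $\beta(B)\le\alpha$.

Conversely, let $\beta(B)<b<\alpha$. The number $m$ of vectors of norm above $v$ satisfies $mv^2\le\gamma_m(B)^2\le Cm^{1/2}$, so $m\le C^2v^{-4}$. For small $v$, their squared norms therefore add up to $O((\log\log1/v)^{2b})$. Group the small vectors according to $2^{r-1}\le\log\log(1/\|x_i\|)<2^r$. This bounds $\sum\varphi_q(\|x_i\|)$ by $C+C\sum_r2^{2(b-\alpha)r}$, so $B$ has cotype $\varphi_q$.

Finally, given $b>0$, define $p_d$ by $d^{1/2-1/p_d}=(\log\log d)^b$. Choose $d_0$ so that, for $d\ge d_0$, the $p_d$ decrease and lie in $(2,4]$. Let $B$ be the $\ell_2$-sum of the spaces $\ell_{p_d}^d$, $d\ge d_0$. In $\ell_p^d$ with $2\le p\le4$,

$$E\Big\|\sum g_ix_i\Big\|^p\ge\sum\|x_i\|^p,\qquad E\Big\|\sum g_ix_i\Big\|^2\ge d^{2/p-1}\sum\|x_i\|^2.$$

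Hölder's inequality and the equivalence of Gaussian moments give $\gamma_n(\ell_p^d)\le C\min(n,d)^{1/2-1/p}$. Summing second moments over the components yields $\gamma_n(B)\le C(\log\log n)^b$ for $n\ge d_0$. The unit vectors of $\ell_{p_n}^n$ give the reverse inequality up to a constant. So $\beta(B)=b$. ∎

For $0<b\le\frac12$, this last space admits the same weights $t^{1/2}(\log\log1/t)^\alpha$ as the real line. It does not have cotype 2, however, so Theorem 1(ii) applies to it.

**5. Spaces far from cotype 2.** If the failure of cotype 2 is of polynomial size, Lemma 2.9 excludes every weight that violates (1.4), monotone $h$ or not.

THEOREM 3. *Suppose that $B$ fails to have cotype $p$ for some $p>2$. Then a weight is admissible for $B$ if and only if it satisfies (1.4).*

PROOF. Sufficiency is in Remark 1. By the Maurey–Pisier theorem [10], there is $r\in(2,\infty]$ such that $B$ contains 2-isomorphic copies of all the spaces $\ell_r^d$. Put $s=\min(r,4)$ and $\theta=\frac12-\frac1s$. For every $d$ there are then unit vectors $e_1,\dots,e_d$ with $\|\sum a_ie_i\|\le2(\sum|a_i|^s)^{1/s}$.

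Let $V$ be uniform on $\{\pm e_i\}$. By Rosenthal's inequality, each coordinate of a sum of $n$ copies of $V^{(\lambda)}$ has $s$th absolute moment at most $C[(n/d)^{s/2}+n\lambda^{s-2}/d]$. Together with (2.8), this gives

$$N_n(V^{(\lambda)})\le C\min(v^{1/2},v^{-\theta})+Cd^{-\theta},\qquad v=n/\lambda^2.\tag{5.1}$$

Let $Y$ be a sum of independent vectors distributed as $V^{(2^m)}$, $0\le m\le M$, and take $d^\theta\ge M+1$. By (5.1), $N(Y)$ is bounded independently of $M$. By (D), $\tau_Y(y)\ge\frac18$ for $\frac12\le y<2^M$. Given $x$, choose $2^M>xq(1)$. Then (2.1) gives

$$T_Y(x)\ge\frac18\int_{\{q\ge1/(2x)\}}q^{-2}(t)\,dt.$$

If (1.4) fails, the right side is unbounded in $x$. Lemma 2.9 and Proposition 2.2 then show that $q$ is not admissible. ∎

In particular, the admissible weights for $L_p[0,1]$ are given by (1.3) when $1\le p\le2$, and by (1.4) when $2<p<\infty$. For spaces that have cotype $p$ for all $p>2$ but not cotype 2, we have not described the whole admissible class. Theorem 2 settles only its monotone, slowly growing part.
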